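# A Short Proof of the Inner Bound for Three-Terminal Interactive Lossy Source Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inner bound of Rey Vega, Piantanida and Hero for interactive lossy source coding among three nodes is revisited. We prove the whole bound in its original setting: finite alphabets, any finite number of rounds and a cyclic order of transmission. Two slips in the printed statement are corrected. Each description is selected by an exponential race, as in the work of Li and Anantharam, and is decoded by maximum likelihood among the candidates that pass a threshold test. One elementary integral then reduces the analysis to the union bound of Slepian–Wolf coding. The proof is self-contained. It uses no Markov, covering, packing or matching lemma, and no Fourier–Motzkin elimination. The same argument gives an inner bound for joint decoding of common and private descriptions.

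## I. Introduction

### A. Motivation and related works

Lossless distributed compression has a very short achievability proof. The Slepian–Wolf region [2] follows from random binning and a count of competing sequences. The lossy results of Wyner and Ziv [3], Berger [4] and Tung [5] take more work. Their descriptions are codewords chosen by the encoders, and one must show that codewords chosen at different places are jointly typical. In Kaspi's interactive problem [6], this question returns in every round.

Rey Vega, Piantanida and Hero [1] extended Kaspi's scheme to three nodes that exchange common and private descriptions. Their main result is a general inner bound. Its proof combines covering and packing lemmas, a generalized Markov lemma, a lemma on the law of a selected codeword, and a cooperative Berger–Tung theorem based on *super-binning*. An induction over the rounds and a Fourier–Motzkin elimination complete it.

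Several general methods address the same difficulties. Lee and Chung [7] proved a unified coding theorem based on typicality. Yassaee, Aref and Gohari developed the output statistics of random binning [8], [9] and stochastic likelihood coding [10]. Song, Cuff and Poor [11] used the likelihood encoder. Closest to the present work are the Poisson functional representation of Li and El Gamal [12], the Poisson matching lemma of Li and Anantharam [13], and its extension to networks by Liu and Li [14].

### B. Main contributions

We give a direct proof of [1, Theorem 1], read with the two necessary corrections of Remark 2. It rests on three observations.

1. When descriptions are selected by exponential races, an exchange with ideal decoders has *exactly* the desired i.i.d. law.
2. Conditioned on that entire exchange, the codebooks remain independent, and each unselected entry lies below a threshold $\tau$ with probability at most $\tau$. A threshold test therefore works like a random bin check, in all rounds at once.
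3. If a codebook is indexed also by the descriptions it builds on, its test checks those descriptions too. This gives the gain of super-binning with no separate theorem.

The first observation and the form of the encoder come from [12] and [13, Sec. V]. Our contribution is the decoder and the analysis given by the other two. Section IV traces their antecedents. The converse results of [1] are not considered here.

Section II formulates the problem and Section III states the bound. Section IV compares the proof with earlier ones, Section V treats joint decoding, and Section VI concludes. The two appendices contain the complete proof.

*Notation:* Source, description and reconstruction alphabets are finite, and logarithms are binary. We write $[a:b]=\{a,\dots,b\}$ and $U_S=(U_a)_{a\in S}$. A Markov chain is written $X\leftrightarrow Y\leftrightarrow Z$. For an integer $t$, $\langle t\rangle$ is the element of $\{1,2,3\}$ congruent to $t$ modulo 3.

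## II. Problem Formulation

Node $i\in\{1,2,3\}$ observes $X_i^n$, where $(X_1^n,X_2^n,X_3^n)$ is i.i.d. with pmf $p_{X_1X_2X_3}$. The distortion measures $d_j:\mathcal X_j\times\hat{\mathcal X}_j\to[0,d_{\max}]$ extend to blocks by averaging.

**Definition 1 (Interactive code).** In each round $l\in[1:K]$, nodes 1, 2 and 3 speak in this order. Node $i$ broadcasts an element of a finite set $\mathcal J_i^l$, computed from $X_i^n$ and the messages received so far. After round $K$, it computes an estimate $\hat X_{ij}^n$ of $X_j^n$, for each $j\ne i$, from $X_i^n$ and all received messages. All maps are deterministic.

**Definition 2 (Rate-distortion region).** Given $\mathbf D=(D_{ij})_{i\neq j}$, the region $\mathcal R_3(\mathbf D,K)$ consists of the triples $(R_1,R_2,R_3)$ such that, for every $\varepsilon>0$ and all large $n$, some code satisfies
$$
\frac1n\sum_{l=1}^K\log|\mathcal J_i^l|\le R_i+\varepsilon,\qquad
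\mathbb E\,d_j(X_j^n,\hat X_{ij}^n)\le D_{ij}+\varepsilon\qquad\text{for all } i\ne j.
$$
This region is closed by its definition.

## III. Inner Bound on the Rate-Distortion Region

Call the turn of node $i$ in round $l$ *slot* $t=3(l-1)+i$. In slot $t\in[1:3K]$, node $\langle t\rangle$ produces three descriptions:

- a common description $C_t$, for both other nodes;
- a forward private description $F_t$, for node $\langle t+1\rangle$;
- a backward private description $B_t$, for node $\langle t+2\rangle$.

A generic description $a$ has an auxiliary random variable $U_a$, a sender $i(a)$ and a rate $r(a)\ge0$. The symbols $C_t,F_t,B_t$ denote both the descriptions and their variables. For $t\notin[1:3K]$ they are constants of rate zero.

Order the descriptions by slot. Within a slot, put the common one first and the private ones by increasing index of the receiver. The *audience* of a description consists of its sender and its receivers. The set $P(a)$ of *parents* of $a$ consists of the earlier descriptions whose audience contains that of $a$. In particular, a parent of a parent is a parent.

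Let $\mathcal P(\mathbf D,K)$ be the set of joint pmfs of sources and descriptions that have the given source marginal and the following two properties.

1. For every description $a$,
$$
U_a\leftrightarrow\big(X_{i(a)},U_{P(a)}\big)\leftrightarrow\big(X_1,X_2,X_3,(U_b)_{b\text{ earlier than }a}\big).\tag{1}
$$
2. For all $i\ne j$, some function $g_{ij}$ of $X_i$ and of the descriptions whose audience contains $i$ satisfies $\mathbb E\,d_j(X_j,g_{ij})\le D_{ij}$.

Finally, let $Y_t$ consist of $X_{\langle t\rangle}$ and the descriptions of slots up to $t-3$ whose audience contains $\langle t\rangle$. This is what the speaker of slot $t$ knew at the end of its previous turn.

The schedule of the scheme is that of [1]. Before speaking, node $\langle t\rangle$ recovers the pair $(C_{t-2},C_{t-1})$ and then the pair $(B_{t-2},F_{t-1})$. Two silent slots, $3K+1$ and $3K+2$, let nodes 1 and 2 finish decoding. The idea of the proof is that a message of rate $r(a)$ can do the work of a Slepian–Wolf bin index of rate $r(a)+h(a)$, where
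$$
h(a)=H\big(U_a\mid X_{i(a)}U_{P(a)}\big).
$$
We write $r(S)$ and $h(S)$ for sums over a set $S$ of descriptions.

**Theorem 1 (Inner bound [1]).** *Let $p\in\mathcal P(\mathbf D,K)$. Suppose that for every $t\in[2:3K+2]$,*
$$
\begin{align}
r(C_{t-1})&\ge I(X_{\langle t-1\rangle};C_{t-1}\mid Y_tC_{t-2}),\tag{2a}\\
r(C_{t-2})+r(C_{t-1})&\ge I(X_{\langle t-2\rangle}X_{\langle t-1\rangle};C_{t-2}C_{t-1}\mid Y_t),\tag{2b}\\
r(B_{t-2})&\ge I(X_{\langle t-2\rangle};B_{t-2}\mid Y_tC_{t-2}C_{t-1}F_{t-1}),\tag{2c}\\
r(F_{t-1})&\ge I(X_{\langle t-1\rangle};F_{t-1}\mid Y_tC_{t-2}C_{t-1}B_{t-2}),\tag{2d}\\
r(B_{t-2})+r(F_{t-1})&\ge I(X_{\langle t-2\rangle}X_{\langle t-1\rangle};B_{t-2}F_{t-1}\mid Y_tC_{t-2}C_{t-1}).\tag{2e}
\end{align}
$$
*Then every triple with $R_i\ge\sum_{a:\,i(a)=i}r(a)$ for $i=1,2,3$ belongs to $\mathcal R_3(\mathbf D,K)$.*

Appendix B gives the proof, using the single lemma of Appendix A.

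**Remark 1.** Only the notation has been compressed. The chains (1) are the nine families of Markov chains in [1]. The fifteen families of rate inequalities correspond to (2) as follows, with equation numbers from the arXiv version.

| Decoder | Slot $t$ | $Y_t$ in the notation of [1] | (2a)–(2e) in [1] |
|---|---|---|---|
| Node 2 | $3l-1$ | $X_2,\mathcal W_{[3,l-1]},\mathcal V_{[12,l,1]},\mathcal V_{[23,l-1,3]}$ | (19), (24), (25), (26), (27) |
| Node 3 | $3l$ | $X_3,\mathcal W_{[1,l]},\mathcal V_{[13,l,1]},\mathcal V_{[23,l,2]}$ | (20), (22), (28), (29), (30) |
| Node 1 | $3l+1$ | $X_1,\mathcal W_{[2,l]},\mathcal V_{[12,l,2]},\mathcal V_{[13,l,3]}$ | (21), (23), (31), (32), (33) |

The identities for $R_i+R_j$ in [1] are sums of those for the individual rates. We allow equality in (2), and $\mathcal R_3(\mathbf D,K)$ is closed, so the closure taken in [1] is covered.

**Remark 2.** We have corrected two slips in the printed statement. Both corrections agree with the proof in [1, App. C], and both are necessary.

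- The inequalities of node 2 must also hold for $l=K+1$, which is our slot $3K+2$. Otherwise nothing constrains $r(B_{3K})$, and node 3 could convey its source to node 2 at rate zero.
- In [1, (27)], $U_{3\to12,l-1}$ must read $U_{3\to2,l-1}$. To see this, take independent fair bits $\alpha,\beta,\gamma$, with $X_1=(\alpha,\beta)$, $X_3=(\alpha,\gamma)$ and $X_2$ constant. Let $K=2$, $U_{3\to2,1}=X_3$ and $U_{1\to2,2}=X_1$, with all other descriptions constant. The printed inequalities would let node 2 learn three bits per letter from two.

## IV. Known Cases and Related Work

*1) Classical regions:* Taking $K=1$ and keeping only $B_1$ and $F_2$ gives the Berger–Tung bound [4], [5] with side information $X_3$. Taking $X_3$ constant and keeping only the private descriptions between nodes 1 and 2 gives the direct part of Kaspi's theorem [6]. Further cases appear in [1, Sec. IV].

*2) Codebook and binning methods:* The methods of [7], [10] and [11] use codebooks whose sizes are extra parameters to be eliminated. They control the selected codewords through generalized covering arguments, stochastic coding with Jensen's inequality, and soft covering, respectively. The method of [8] compares two protocols in total variation and then eliminates the rates of shared bin indices. Here the law of the descriptions is exact, and all parameters are explicit.

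We owe to [8] the view of $h(a)$ as binning rate obtained for free. Letting one message check an earlier description is the purpose of super-binning in [1], and binning of past descriptions also appears in [9].

*3) Exponential races:* In [13] the decoder runs a second race, and the matching lemma bounds the probability that the two winners differ. Simultaneous decoding of distributed descriptions is mentioned there as a possible extension. Liu and Li [14] handle several codebooks by ordered soft decoding, analyzed with the generalized matching lemma and a refinement lemma.

We expect that Theorem 1 could also be deduced from [7] or [14] by unfolding the network. The work would then lie in those general theorems. Our decoder runs no race and uses no ranks, so it needs only the conditional law of a single codebook entry. Filtering shared random points by a threshold recalls the sampling protocol of Braverman and Rao [15]. The count of more likely candidates is the usual one for maximum likelihood Slepian–Wolf decoding; see, e.g., [16].

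## V. Discussion

Joint decoding of the common and private layers is set aside in [1, Remark 4] because of the complexity of its analysis. The present proof covers it unchanged, with six inequalities per slot in place of five.

**Corollary 1 (Joint decoding).** *Let $T_t=\{C_{t-2},B_{t-2},C_{t-1},F_{t-1}\}$. Theorem 1 remains true if (2) is replaced by*
$$
r(S)+h(S)\ge H(U_S\mid Y_tU_{T_t\setminus S})
$$
*for the six sets $S=\{B_{t-2}\}$, $\{F_{t-1}\}$, $\{B_{t-2},F_{t-1}\}$, $\{C_{t-1},F_{t-1}\}$, $\{B_{t-2},C_{t-1},F_{t-1}\}$ and $T_t$.*

*Proof:* In Appendix B, replace the two decoding steps of slot $t$ by the single step $(Y_t,T_t)$. Property (P) holds, and the closed subsets of $T_t$ are those listed. The hypothesis is then exactly (4), which is the only form in which (2) is used. ∎

## VI. Summary

The three-terminal inner bound of [1] was derived from one integral, the chain rule, the weak law of large numbers and a union bound. Exact sampling removes the need for a Markov lemma. Conditioning on the whole exchange removes the round-by-round probability estimates. A threshold test then treats common and private descriptions alike, whether the two layers are decoded successively or jointly.

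## Appendix A: Exponential Races

The following facts about competing exponential variables are classical. Their Poisson process form underlies [12] and [13].

**Lemma 1 (Exponential race).** *Let $q$ be a pmf on a finite set, and attach to its elements independent exponential variables $Z(s)$ of mean one. Say that $s$ wins if it minimizes $Z(s)/q(s)$, where division by zero gives $\infty$. If $q(s)>0$, $s'\ne s$ and $\tau\ge0$, then*

1. $\Pr\{s\text{ wins}\}=q(s)$,
2. $\Pr\{Z(s)>\tau\mid s\text{ wins}\}=e^{-\tau/q(s)}$,
3. $\Pr\{Z(s')\le\tau\mid s\text{ wins}\}\le\tau$.

*Proof:* The variable $\Theta=Z(s)/q(s)$ is exponential with rate $q(s)$. Up to a null event, $s$ wins exactly when $Z(k)>q(k)\Theta$ for all $k\neq s$. For $\theta\ge0$ and $z_k\ge0$,
$$
\begin{aligned}
&\Pr\{\Theta>\theta,\ Z(k)>q(k)\Theta+z_k\ \text{ for all }k\ne s\}\\
&\qquad=\int_\theta^\infty q(s)e^{-q(s)\xi}\prod_{k\ne s}e^{-q(k)\xi-z_k}\,d\xi
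=q(s)\,e^{-\theta-\sum_{k\neq s}z_k}.
\end{aligned}\tag{3}
$$
Setting all parameters to zero gives 1). Changing only $\theta$ to $\tau/q(s)$ gives 2). Changing only $z_{s'}$ to $\tau$ gives $\Pr\{Z(s')>\tau\mid s\text{ wins}\}\ge e^{-\tau}\ge1-\tau$, which is 3). ∎

## Appendix B: Proof of Theorem 1

### A. Decoding steps and rate constraints

A *step* $(Y,T)$ is an operation in which a node holding $Y$ recovers the set $T$ of descriptions. In slot $t\in[2:3K+2]$, node $\langle t\rangle$ performs the steps
$$
\big(Y_t,\ \{C_{t-2},C_{t-1}\}\big)\qquad\text{and}\qquad\big((Y_t,C_{t-2},C_{t-1}),\ \{B_{t-2},F_{t-1}\}\big),
$$
omitting descriptions whose slot is outside $[1:3K]$. Afterwards it holds every description of an earlier slot whose audience contains it. By the definition of parents, each step has the following property.

**(P)** Every parent of a member of $T$ is part of $Y$ or belongs to $T$.

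Call a nonempty set $S\subseteq T$ *closed* if every $a\in T$ with a parent in $S$ is itself in $S$. When $T$ contains both common descriptions, $\{C_{t-2}\}$ is not closed. Every other nonempty subset, in either step, has its own inequality in (2). Thus each closed $S$ satisfies $r(S)\ge I(X';U_S\mid YU_{T\setminus S})$, where $X'$ includes the sources of the senders of $S$. Hence
$$
H(U_S\mid YU_{T\setminus S})\le r(S)+H(U_S\mid X'YU_{T\setminus S})\le r(S)+h(S).\tag{4}
$$
For the last inequality, apply the chain rule in the order of the descriptions. By (P), the term for $U_a$ is conditioned on at least $(X_{i(a)},U_{P(a)})$, so it is at most $h(a)$.

### B. Codebook generation

From now on, $x,y,u,v,w$ denote blocks of length $n$, and $p$ also denotes its $n$-fold product. Conditional pmfs given values of probability zero are fixed arbitrarily, and ties are broken in a fixed order. Take $\delta>0$ and set
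$$
N_a=\big\lceil2^{n(r(a)+4\delta)}\big\rceil,\qquad \tau_a=2^{-n(r(a)+h(a)+2\delta)}.\tag{5}
$$
The codebook of $a$ is a table with one entry $Z_a(w,u,m)$ for each value $w$ of $U_{P(a)}^n$, each value $u$ of $U_a^n$, and each $m\in[1:N_a]$. All entries of all tables are exponential with mean one, independent of one another and of the sources.

### C. Encoding technique

After its decoding steps, the speaker encodes its three descriptions in order. For description $a$, it uses its source block $x_{i(a)}$ and its copy $w$ of the parents to find the pair $(u,m)$ that minimizes
$$
\frac{Z_a(w,u,m)}{p(u\mid x_{i(a)},w)}.
$$
It keeps $u$ as its copy of the description and broadcasts $m$.

### D. Decoding technique

In a step $(Y,T)$, the node holds a block $y$ and the messages $(m_a)_{a\in T}$. A *candidate* is a value $v$ of $U_T^n$. By (P), the pair $(y,v)$ specifies a value $w_a$ for the parents of each $a\in T$, and so points to the entry $Z_a(w_a,v_a,m_a)$. The candidate *passes* if
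$$
Z_a(w_a,v_a,m_a)\le\tau_a\qquad\text{for all }a\in T.
$$
The node outputs the passing candidate with the largest $p(v\mid y)$, or a default value if none passes.

### E. Lossy reconstructions

After the last slot, node $i$ applies $g_{ij}$ letter by letter to its source and its copies of the descriptions. For fixed tables, this is a code in the sense of Definition 1.

### F. Error and distortion analysis

*1) The reference run:* Run the encoders in order on the same sources and tables, handing each one the true values of its parents. Let $\Omega$ collect the resulting sources, descriptions and messages. Call a step *correct* if it returns the descriptions in $\Omega$ when its inputs are taken from $\Omega$. If all steps are correct, the actual run coincides with the reference run, since no operation can be the first to depart from it.

Fix $\omega=(x,u,m)$ with $p(x,u)>0$. Let $\mathcal A_a$ be the event that encoder $a$, given $(x_{i(a)},u_{P(a)})$, selects $(u_a,m_a)$. Then
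$$
\{\Omega=\omega\}=\{(X_1^n,X_2^n,X_3^n)=x\}\cap\bigcap_a\mathcal A_a.\tag{6}
$$
The event $\mathcal A_a$ depends only on table $a$. It says that $(u_{P(a)},u_a,m_a)$ wins the race on that whole table for the pmf
$$
q_a(w,u',m')=\mathbf 1\{w=u_{P(a)}\}\,\frac{p(u'\mid x_{i(a)},u_{P(a)})}{N_a}.
$$

Identity (6) has two consequences. First, part 1) of Lemma 1 and the chains (1) give
$$
\Pr\{\Omega=\omega\}=p(x)\prod_a\frac{p(u_a\mid x_{i(a)},u_{P(a)})}{N_a}=\frac{p(x,u)}{\prod_aN_a}.
$$
These probabilities sum to one, so the sources and descriptions in $\Omega$ are exactly i.i.d. with law $p$. Second, *given $\Omega=\omega$, the tables are independent, and table $a$ is conditioned only on $\mathcal A_a$.* Parts 2) and 3) of Lemma 1 therefore apply to each table separately.

Call $\omega$ *typical* if both of the following hold:

- for any two groups $V,W$ of source and description variables, their blocks $v,w$ in $\omega$ satisfy $\big|-\frac1n\log p(v\mid w)-H(V\mid W)\big|\le\delta$;
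- each $g_{ij}$, applied to the blocks of $\omega$, has distortion at most $D_{ij}+\delta$.

These are finitely many conditions on averages of bounded i.i.d. variables, so $\Pr\{\Omega\text{ is typical}\}\to1$. In the next two parts we condition on $\Omega=\omega$, with $\omega$ typical, and consider a step $(Y,T)$ with inputs from $\omega$.

*2) The true candidate passes:* The candidate $u_T$ points to the winning entry of each table $a\in T$. By part 2) of Lemma 1, typicality and (5), that entry exceeds $\tau_a$ with probability
$$
\exp\Big(-\frac{N_a\tau_a}{p(u_a\mid x_{i(a)},u_{P(a)})}\Big)\le\exp\Big(-\frac{2^{-n(h(a)-2\delta)}}{2^{-n(h(a)-\delta)}}\Big)=\exp(-2^{n\delta})\le2^{-n\delta}.\tag{7}
$$

*3) No rival passes:* A *rival* is a candidate $v\ne u_T$ with $p(v\mid y)\ge p(u_T\mid y)$. Let $S(v)$ be the set of $a\in T$ for which $v$ points to a non-winning entry. Equivalently, $v$ is wrong about $a$ or about a parent of $a$. Then $v$ agrees with $u_T$ outside $S(v)$. Moreover, $S(v)$ is closed, because a parent of a parent is a parent. For each closed $S$,
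$$
\begin{aligned}
\Pr\{\text{some rival with }S(v)=S\text{ passes}\mid\Omega=\omega\}
&\overset{(a)}{\le}\big|\{\text{rivals with }S(v)=S\}\big|\prod_{a\in S}\tau_a\\
&\overset{(b)}{\le}\frac{\prod_{a\in S}\tau_a}{p(u_S\mid y,u_{T\setminus S})}\\
&\overset{(c)}{\le}2^{\,n\left(H(U_S\mid YU_{T\setminus S})-r(S)-h(S)-\delta\right)}\\
&\overset{(d)}{\le}2^{-n\delta},
\end{aligned}\tag{8}
$$
where

- step (a) uses the union bound, the conditional independence of the tables and part 3) of Lemma 1;
- step (b) holds because these rivals have distinct blocks $v_S$, each of probability at least $p(u_S\mid y,u_{T\setminus S})$ under the pmf $p(\cdot\mid y,u_{T\setminus S})$;
- step (c) uses typicality, (5) and $S\neq\emptyset$;
- step (d) is (4).

*4) Conclusion:* A step is correct whenever the true candidate passes and no rival does. Let $\mathcal E$ be the event that $\Omega$ is atypical or some step is not correct. Summing (7) and (8) over all steps gives
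$$
\Pr\{\mathcal E\}\le\epsilon_n:=\Pr\{\Omega\text{ is atypical}\}+c_K2^{-n\delta}\longrightarrow0,
$$
where $c_K$ depends only on $K$. Fix a realization of the tables for which $\mathcal E$ has probability at most $\epsilon_n$ over the sources. Outside $\mathcal E$, the resulting deterministic code reproduces a typical reference run. Therefore, for all $i\ne j$ simultaneously,
$$
\mathbb E\,d_j(X_j^n,\hat X_{ij}^n)\le D_{ij}+\delta+d_{\max}\epsilon_n.
$$
Each node sends $3K$ indices, so by (5) the rate of node $i$ is
$$
\frac1n\sum_{a:\,i(a)=i}\log N_a\le R_i+3K\Big(4\delta+\frac1n\Big).
$$
Given $\varepsilon>0$, choose $\delta<\varepsilon/(12K)$. The requirements of Definition 2 then hold for all large $n$. ∎
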